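# The Price of Unrolling a Non-convex Follower in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many gradient methods for Bi-Level Optimization (BLO) replace the follower by an iterative solver and differentiate through it. Liu, Liu, Zeng and Zhang extended this approach to non-convex followers by optimizing the initialization and truncating the trajectory pessimistically. The known bounds on the resulting derivatives are exponential, and it is natural to blame gradient descent. We show that a better solver cannot remove the exponential, and we determine its exponent up to a constant factor.

Let the follower have initial gap $\Delta$, curvature at least $-\ell$ and a $\rho$-Lipschitz Hessian, and put $\Lambda=\Delta\min\{\ell\varepsilon^{-2},\sqrt\rho\,\varepsilon^{-3/2}\}$. We construct one follower on which every $\varepsilon$-stationary iterate of every rotation-equivariant first- or second-order solver has a Jacobian of norm $e^{\Omega(\Lambda)}$. This holds at every value of the leader's variable and for any number of steps. Gradient descent and a new Newton-type dynamics together attain $e^{O(\Lambda)}$. The hypergradient can also have the wrong sign outside an exponentially small set, and the explosion persists under the Polyak–Łojasiewicz condition. For arbitrary randomized solvers in dimension $m$, with only Lipschitz gradients assumed, the optimal sensitivity is $\min\{e^{\Theta(\Lambda)},\sqrt m\}$ up to powers of $\Lambda$.

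## 1 Introduction

BLO couples an Upper-Level (UL) problem, solved by a leader, with a Lower-Level (LL) problem, solved by a follower. In hyperparameter optimization and meta learning the follower often trains a neural network, so its task is non-convex. A common strategy is to unroll an LL solver and obtain the UL gradient, or hypergradient, by automatic differentiation. This requires a solver that is accurate and whose iterates depend moderately on the variables being optimized. We ask whether these two requirements are compatible.

**Explicit Gradient Methods for BLOs.** Unrolling is well understood when the LL solution is unique and the dynamics contract [2, 3]. For non-convex followers, Liu et al. [1] introduced the Initialization Auxiliary (IA) and Pessimistic Trajectory Truncation (PTT). They proved that minimizers of their surrogate converge to BLO solutions, provided that relaxing LL optimality to stationarity loses nothing. Bolte et al. [4] showed that optimizing the initialization with only the last iterate essentially removes the LL constraint. Zhang and Razaviyayn [5] recently bounded the total cost of unrolling gradient descent and the proximal point method. Their bounds are exponential in $\ell\Delta/\varepsilon^2$.

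**Instability of Unrolled Dynamics.** Chaotic hypergradients have been observed in experiments [6, 7]. Transient growth of the Jacobian has been analyzed for quadratic objectives and for contractions [8, 9]. Attia and Koren [10] proved that Nesterov's method can be exponentially sensitive to its initialization on convex functions. These examples of instability concern particular dynamics, so they leave room for a better solver.

**Approaches without Unrolling.** Penalty methods have polynomial guarantees under conditions of Polyak–Łojasiewicz (PL) type [11, 12]. One can also smooth the algorithm-induced objective and estimate its gradient from function values [13]. Neither approach differentiates the LL trajectory.

**Lower Bounds and Lipschitz Algorithms.** Our hard follower builds on the gated chain of Carmon et al. [14], whose random embedding we also use. Geometrically weighted chains were used for PL functions by Yue et al. [15]. Those works count oracle calls, whereas we bound derivatives for any number of calls. Our notion of sensitivity for randomized solvers is analogous to that of Kumabe and Yoshida [16].

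### 1.1 Our Motivations and Contributions

PTT asks only that *some* point of the trajectory be nearly stationary. This weak requirement is what allows a continuous solver to handle non-convex followers (Remark 2.1). It also gives the designer much freedom: a solver may clip its steps, use curvature, run much longer, or report many candidates. We determine how much this freedom can achieve.

- We prove a lower bound of $e^{\Omega(\Lambda)}$ on the Jacobian for all rotation-equivariant solvers, with respect to either the UL variable or the initialization. The hard follower has dimension $O(\Lambda)$. All its stationary points are global minimizers, and one minimizer does not depend on the leader.

- We propose the Complex-Shifted Newton (CSN) dynamics. Under a Lipschitz Hessian it lowers the exponent in the Jacobian bound from order $\varepsilon^{-2}$ to the optimal order $\varepsilon^{-3/2}$.

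- We show that the surrogate can be exponentially close to a linear UL objective while its derivative has the opposite sign outside an exponentially small set. We also find the optimal exponent for PL followers.

- We remove the equivariance hypothesis. Breaking the symmetry can replace the exponential by $\sqrt m$, up to powers of $\Lambda$, but by no smaller power of the dimension.

## 2 The Proposed Algorithmic Framework

We study the problem

$$
\min_x\ \varphi(x):=\inf_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x):=\arg\min_{y\in\mathbb R^m}f(x,y).
$$

The LL variable is unconstrained, as in the learning applications of [1]. A point $y$ is *$\varepsilon$-stationary* if $\|\nabla_yf(x,y)\|\le\varepsilon$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Unrolled Solvers

A *solver* starts at $y_0=z$ and generates

$$
y_k=z+A_k\big((f_j,g_j,H_j)_{j<k}\big),\qquad k=1,\dots,K. \tag{1}
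$$

Here $f_j,g_j,H_j$ are the value, gradient and Hessian of $f(x,\cdot)$ at $y_j$. The solver sees $x$ only through these data. The maps $A_k$ are arbitrary and need not be continuous. The solver is *first-order* if it ignores the Hessians.

The solver *reports* the iterates in a fixed index set $I$, and its surrogate objective is

$$
\varphi_K(x,z):=\max_{k\in I}F\big(x,y_k(x,z)\big). \tag{2}
$$

The choice $I=\{1,\dots,K\}$ gives PTT, and $I=\{K\}$ gives classical unrolling.

We call a solver *isotropic* if it is rotation-equivariant, meaning that for every orthogonal matrix $O$,

$$
A_k\big((f_j,Og_j,OH_jO^\top)_{j<k}\big)=O\,A_k\big((f_j,g_j,H_j)_{j<k}\big).
$$

Examples include gradient descent with line search or norm clipping, momentum and Nesterov dynamics, conjugate gradients, BFGS started at a multiple of the identity, and Levenberg–Marquardt steps. Coordinatewise methods such as Adam, and methods that inject noise, are covered by Theorem 3.5.

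**Remark 2.1.** An isotropic solver started at a stationary point stays there (Lemma A.1). For $f(y)=\cos y$, a continuous output must therefore pass through $\pi/2$ as $z$ moves from $0$ to $\pi$. Hence no single continuous iterate is accurate for all initializations. Reporting several iterates, as PTT does, removes this obstruction.

### 2.2 Complex-Shifted Newton Dynamics

Cubic regularization [17] needs only $O(\varepsilon^{-3/2})$ steps, but its step is discontinuous near a strict saddle, where it must choose a side. With PTT, a solver can instead report the saddle and continue along a continuous descent path.

One linear system with an imaginary shift provides both points. The real part of its solution is a Levenberg–Marquardt step towards a nearby stationary point. The imaginary part is a descent direction for either sign of the curvature, in the spirit of saddle-free Newton methods [18].

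> **Algorithm 1: The CSN dynamics**
>
> 1. Set $R=\sqrt{2\varepsilon/(3\rho)}$, $\nu=\rho R$, $T=\lceil4\Delta\sqrt\rho\,\varepsilon^{-3/2}\rceil$ and $p_0=z$.
> 2. For $t=0,\dots,T-1$, compute
>    - $d=\big(\nabla^2_{yy}f(x,p_t)+\mathrm i\nu\,\mathrm{Id}\big)^{-1}\nabla_yf(x,p_t)\in\mathbb C^m$;
>    - $\bar d=\tau d$, where $\tau=R/\max\{R,\|d\|\}$;
>    - $q_t=p_t-\operatorname{Re}\bar d$ and $p_{t+1}=p_t+\operatorname{Im}\bar d$.
> 3. Report $q_0,\dots,q_{T-1}$.

CSN is an isotropic solver with $K=2T$.

## 3 Theoretical Investigations

We first treat isotropic solvers on general non-convex followers, and then turn to PL followers and arbitrary solvers. All proofs are in the Appendix.

### 3.1 Optimal Sensitivity for BLO with Non-convex Followers

**Assumption 3.1.** Let $0<\ell\le L$, $\rho\in(0,\infty]$ and $\Delta>0$.

1. $f$ is $C^2$, $-\ell\,\mathrm{Id}\preceq\nabla^2_{yy}f\preceq L\,\mathrm{Id}$, and $\|\nabla^2_{xy}f\|\le L$.
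2. $\nabla^2_{yy}f$ is $\rho$-Lipschitz in $x$ and in $y$. This condition is void when $\rho=\infty$.
3. The initialization satisfies $f(x,z)-\inf_yf(x,y)\le\Delta$.

Set

$$
\Lambda:=\Delta\min\Big\{\frac{\ell}{\varepsilon^2},\ \frac{\sqrt\rho}{\varepsilon^{3/2}}\Big\}.
$$

In our main theorem, the follower is fixed before the solver and its horizon are chosen.

**Theorem 3.1.** *Suppose $\Lambda\ge C$. There are an integer $N\in[c\Lambda,\Lambda]$ and a $C^\infty$ function $f:\mathbb R\times\mathbb R^{3N}\to\mathbb R$, satisfying Assumption 3.1 with $z=0$ for all $x$, such that the following hold.*

1. *Every stationary point of $f(x,\cdot)$ is a global minimizer, and one point belongs to $\mathcal S(x)$ for all $x$.*
2. *For every isotropic solver and every $k$, the map $x\mapsto y_k(x,0)$ is smooth and $\|\nabla_yf(x,y_k(x,0))\|$ does not depend on $x$. If this residual is at most $\varepsilon$, then*
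$$
\|\partial_xy_k(x,0)\|\ge2^{N-1}\qquad\text{for every }x\in\mathbb R.
$$
3. *Regard $f$ instead as an LL objective in all $3N+1$ variables, initialized at $z=(s,0)$. Then Assumption 3.1 holds for all $s$, and statement 2 holds with $s$ in place of $x$.*

The follower is a chain of $N$ blocks, each carrying an angle. A block pulls its successor towards twice its own angle, and $x$ sets the first angle. Changing $x$ therefore rotates the whole landscape, and the last block rotates $2^{N-1}$ times faster than the first. An isotropic solver must rotate with the landscape. A minimizer on the rotation axis exists, but the solver cannot leave a subspace that excludes it.

The exponent in Theorem 3.1 has the right order.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

1. *Gradient descent with step $1/L$ and $K=\lceil2L\Delta/\varepsilon^2\rceil$ has an $\varepsilon$-stationary point among $y_1,\dots,y_K$. Each iterate is $M$-Lipschitz in $z$ and $(L/\ell)M$-Lipschitz in $x$, where $M=2e^{2\ell\Delta/\varepsilon^2}$.*
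2. *If $\rho<\infty$, CSN reports an $\varepsilon$-stationary point. Each reported point is $3^T$-Lipschitz in $z$ and $(1+L/\nu)3^T$-Lipschitz in $x$.*

Statement 1 is standard; compare [5]. Together, the two theorems show that **the best Lipschitz constant in the initialization, over all isotropic solvers that guarantee an $\varepsilon$-stationary point, is $e^{\Theta(\Lambda)}$.** The same holds in $x$, up to the displayed prefactors.

Large hypergradients are often treated by clipping or by averaging over perturbations. The next theorem defeats both remedies, because its hypergradients are moderate and agree with one another.

**Theorem 3.3.** *Let $\ell=L=\Delta=1$, $\rho\in\{1,\infty\}$ and $\varepsilon\le c$. Take $f$ and $N$ from Theorem 3.1. For any $a,b\in[-1,1]$ there is a random smooth UL objective $F$, with derivatives of orders one to three bounded by $2$, for which $\varphi(x)=ax$ and the following holds.*

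*All isotropic solvers that report an $\varepsilon$-stationary point from $z=0$ produce the same smooth function $\varphi_K(\cdot,0)$. For every $x$,*

$$
|\varphi_K(x,0)-\varphi(x)|\le2^{-N},\qquad 
\mathbb P\big[\partial_x\varphi_K(x,0)\ne b\big]\le2^{-N/4}.
$$

*Moreover, consider any randomized UL method that accesses the instance only through $Q$ adaptive evaluations of $\partial_x\varphi_K(\cdot,0)$. With probability at least $1-Q2^{-N/4}$, every evaluation returns $b$.*

Three choices of $(a,b)$ show what this means.

- With $(a,b)=(1,-1)$, hypergradient descent climbs the true objective.
- With a random sign $a=\pm1$ and $b=0$, such a method needs $e^{\Omega(\Lambda)}$ evaluations to minimize a linear function on $[-1,1]$ with success probability $2/3$.
- With $(a,b)=(0,1)$, it needs as many to find a point of $\mathbb R$ where the bounded surrogate has slope below $1$ in absolute value.

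### 3.2 Theoretical Findings for PL Followers and Arbitrary Solvers

Under the PL condition the last iterate of gradient descent converges linearly, so PTT is unnecessary. The sensitivity is nevertheless exponential in the condition number.

**Theorem 3.4.** *Let $\kappa\ge C$ and $0<\delta\le1/2$. There is a function $f:\mathbb R\times\mathbb R^m\to[0,\infty)$, with $m\le C\kappa\log(1/\delta)$, that has a $1$-Lipschitz gradient, satisfies $\|\nabla_yf\|^2\ge2f/\kappa$, and vanishes at a point $y$ independent of $x$. For every first-order isotropic solver, every $k$ and every $x$,*

$$
f(x,y_k(x,0))\le\delta f(x,0)\quad\Longrightarrow\quad\|\partial_xy_k(x,0)\|\ge c\,\delta^{-c\kappa}.
$$

*Conversely, on every follower with these smoothness and PL constants, gradient descent reduces the gap by the factor $\delta$ with an output that is $2\delta^{-\kappa}$-Lipschitz in $x$ and in $z$.*

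We now drop isotropy. Let $\mathcal H$ consist of the smooth functions $h:\mathbb R^m\to\mathbb R$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$. For this class $\Lambda=L\Delta/\varepsilon^2$.

A *general solver* is any measurable randomized procedure that queries points $y_0=0,y_1,\dots,y_K$ of norm at most $B$. It receives the value and all derivatives of $h$ at each query, and reports the points indexed by $I$. It has *sensitivity* $M$ if

$$
\mathbb E\max_{k\in I}\|y_k(h)-y_k(h')\|\le\frac ML\,\sup_y\|\nabla h(y)-\nabla h'(y)\| \tag{3}
$$

for all $h,h'\in\mathcal H$ with $h(0)=h'(0)$, where both runs use the same randomness. Thus $M$ is a Lipschitz constant in $x$ for followers that interpolate linearly between $h$ and $h'$ with $\|\nabla^2_{xy}f\|\le L$.

**Theorem 3.5.** *Let $m\ge\Lambda\ge C$.*

1. *Suppose that, for every $h\in\mathcal H$, a general solver reports an $\varepsilon$-stationary point with probability at least $1/2$. Then*
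$$
1+M\ \ge\ c\min\Big\{e^{c\Lambda},\ \frac{\varepsilon}{LB}\sqrt{\frac m{\Lambda+\log(K+1)}}\Big\}.
$$
2. *Some general solver with $K\le C\Lambda$ and $B\le C\Lambda\varepsilon/L$ reports an $\varepsilon$-stationary point almost surely and has $M\le\min\{e^{C\Lambda},\,C\Lambda^2\sqrt m\}$.*

When $LB/\varepsilon$ and $\log K$ are polynomial in $\Lambda$, the optimal sensitivity is therefore $\min\{e^{\Theta(\Lambda)},\sqrt m\}$ up to powers of $\Lambda$. In particular, every dimension-free guarantee is exponential.

**Remark 3.1.** The solver that attains $\sqrt m$ rounds its iterates at random. Its pathwise Jacobian in $x$ is zero almost surely. It shows that the lower bound has the right dependence on $m$, but it does not supply useful hypergradients.

## 4 Conclusion

IA and PTT make unrolling consistent for a broad class of non-convex followers. We have shown that differentiating an accurate solver has an exponential price in the worst case, and we have found the order of the exponent for three standard follower classes.

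The results concern true derivatives of the unrolled map. They do not apply to penalty methods, truncated backpropagation, or smoothing based on function values. Theorem 3.3 keeps $z$ fixed and does not describe joint updates of $(x,z)$. We leave open the sharp constants in the exponents, and whether a deterministic solver can be both efficient and polynomially sensitive in $m$ and $\Lambda$.

---

# Appendix

Section A constructs the hard follower. Sections B and C prove the results of Sections 3.1 and 3.2.

## A Symmetry and the hard follower

**Lemma A.1.** *Let an isotropic solver generate $y_k$ from $z$ on a function $h$. Assume $h$ is $C^2$, or $C^1$ if the solver is first-order.*

1. *If $\Sigma$ is a Euclidean isometry, the solver generates $\Sigma y_k$ from $\Sigma z$ on $h\circ\Sigma^{-1}$.*
2. *If $E$ is a linear subspace with $\nabla h(z+E)\subseteq E$, then all $y_k$ lie in $z+E$.*

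*Proof.* Statement 1 follows from (1) by induction. For statement 2, let $O$ be the reflection that equals $\mathrm{Id}$ on $E$ and $-\mathrm{Id}$ on $E^\perp$. Suppose $y_j\in z+E$ for $j<k$. Then $Og_j=g_j$. When Hessians are used, differentiating the inclusion along $E$ gives $H_jE\subseteq E$. Since $H_j$ is symmetric, $OH_jO^\top=H_j$. Isotropy now gives $O(y_k-z)=y_k-z$, so $y_k\in z+E$. ∎

### A.1 Construction

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Fix the following $C^\infty$ functions.

- $\Psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\sigma:\mathbb C\to(0,\infty)$ is radial and satisfies $|w|\le\sigma(w)\le\max\{|w|,1/4\}$.
- $\chi:\mathbb C\to[0,1]$ is radial, equals $1$ for $|w|\le3$, and equals $0$ for $|w|\ge4$.

We also use a *ramp* $\Phi$ with $\Phi(-2)=0$ and $0\le\Phi'\le1$. Its derivative equals $1$ on $[-1,2]$ and is positive exactly on $(-2,3)$. Put $\Phi_*=\Phi(3)\le5$.

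Finally, we use a *wall* $W:\mathbb R\times\mathbb C\to[0,\infty)$, radial in $w$, with the following properties.

- **(W1)** $\partial_rW\le0$, with equality only where $W=0$. Also $W(0,0)=W(3,0)=0$.
- **(W2)** $-\partial_rW\ge1$ whenever $|w|-r\ge1$.
- **(W3)** For real $t$, the vector $\nabla W(t,t)$ is a real multiple of $(1,1)$.

*Smooth version.* Take $\Phi\in C^\infty$ and $W=\omega(\sigma(w)-r)$. Here $\omega$ is smooth, vanishes on $(-\infty,1/2]$, has $\omega'>0$ on $(1/2,\infty)$, and has $\omega'=1$ on $[1,\infty)$. Properties (W1) and (W2) are immediate. The gradient at $(t,t)$ vanishes for $t\ge-1/4$ and equals $-\omega'(-2t)(1,1)$ otherwise, which gives (W3).

*PL version.* Let $\Phi'$ be affine on $[-2,-1]$ and on $[2,3]$, so that $\Phi_*=4$. Let $W$ be the squared distance to the self-dual cone $\mathcal C=\{|w|\le r\}$. If $v=(v_r,v_w)$ is the projection of $(r,w)$ onto $-\mathcal C$, then $W=\|v\|^2$, $\nabla W=2v$ and $|v_w|\le-v_r$. Hence

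$$
W\le\tfrac12(\partial_rW)^2,\qquad\text{and also}\qquad \Phi_*-\Phi(\eta)=\tfrac12\Phi'(\eta)^2\quad(\eta\ge2). \tag{4}
$$

This gives (W1). Since $\sqrt{2W}\ge|w|-r$, it also gives (W2). Property (W3) holds because $(t,t)$ lies in $\mathcal C$ or in $-\mathcal C$.

For $\theta\in[3/4,1]$, write the $j$-th block of $y\in(\mathbb R\times\mathbb C)^N$ as $\theta^j(r_j,w_j)$. Put $a_1=1$ and $u_1=e^{\mathrm ix}$. For $j\ge2$ put

$$
a_j=\Psi\big(r_{j-1}+\sigma(w_{j-1})\big),\qquad u_j=\Big(\frac{w_{j-1}}{\sigma(w_{j-1})}\Big)^2.
$$

With $\eta_j=r_j+\chi(w_j)\operatorname{Re}(w_j\overline{u_j})$, define

$$
G(x,y)=\sum_{j=1}^N\theta^{2j}\big[\Phi_*-a_j\Phi(\eta_j)+W(r_j,w_j)\big]. \tag{5}
$$

The smooth version is always used with $\theta=1$.

Let $O_s$ be the rotation that fixes each $r_j$ and multiplies $w_j$ by $e^{\mathrm i2^{j-1}s}$. Let $E$ be the subspace on which $w_j=r_j\in\mathbb R$ for all $j$. On $E$ we denote this common value by $t_j$.

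### A.2 Properties

**Lemma A.2.** *There is a universal $C_0\ge1$ for which the following hold.*

1. *$\nabla G$ is $C_0$-Lipschitz in $(x,y)$. In the smooth version, so is $\nabla^2G$.*
2. *$G(x+s,O_sy)=G(x,y)$.*
3. *For $y\in E$, we have $\nabla_yG(0,y)\in E$ and $\partial_xG(0,y)=0$.*
4. *$G\ge0$ and $G(x,0)\le\Phi_*\sum_j\theta^{2j}$. Moreover, $G$ vanishes at every stationary point of $G(x,\cdot)$, and at the point with all $(r_j,w_j)=(3,0)$.*
5. *If $\theta=1$, $y\in E$ and $\|\nabla_yG(0,y)\|<1$, then $t_N>1$.*
6. *In the PL version with $\theta<1$, we have $G\le\frac5{1-\theta^2}\|\nabla_yG\|^2$.*

*Proof.* **(1)** Each bracket in (5) is a fixed function of two consecutive pairs $(r,w)$, or of $x$ and the first pair. Its gradient is Lipschitz. In the smooth version, all its derivatives of positive order are bounded. The weight $\theta^{2j}$ compensates for the rescaling of the blocks in the Lipschitz constant of the gradient. The terms with even $j$ involve disjoint variables, as do those with odd $j$. The bounds are therefore independent of $N$.

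**(2)** The transformation multiplies $u_j$ and $w_j$ by the same unit complex number. It preserves $a_j$, $\eta_j$ and $W$.

**(3)** The walls are handled by (W3), so consider $a_j\Phi(\eta_j)$. If $j\ge2$ and $t_{j-1}\le1/2$, then $t_{j-1}+\sigma(t_{j-1})\le1$. Both $a_j$ and its gradient vanish, and the term contributes nothing.

In all other cases $u_j=1$, and $|u_j|=1$ in a neighborhood. The differential of $u_j$ is then purely imaginary. Since $w_j$ is real, varying $u_j$ does not change $\eta_j$ to first order. For $j=1$ this proves $\partial_xG=0$. For $j\ge2$, the gradient of $a_j$ is a multiple of $(1,1)$ in block $j-1$. If $|t_j|\le3$, the gradient of $\eta_j$ is a multiple of $(1,1)$ in block $j$. If $|t_j|>3$, then $|\eta_j|>3$ and $\Phi'(\eta_j)=0$. Thus every contribution lies in $E$.

**(4) and (5)** Define

$$
D_j:=-\theta^{-2j}\frac{\partial G}{\partial r_j}
=a_j\Phi'(\eta_j)+\Psi'\big(r_j+\sigma(w_j)\big)\Phi(\eta_{j+1})-\partial_rW(r_j,w_j),
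$$

omitting the middle term when $j=N$. All three terms are nonnegative, and

$$
\|\nabla_yG\|^2\ge\sum_j\theta^{2j}D_j^2. \tag{6}
$$

We claim that

$$
D_1,\dots,D_j<1\quad\Longrightarrow\quad a_j=1\ \text{ and }\ r_j+\sigma(w_j)\ge\eta_j>2. \tag{7}
$$

Suppose $a_j=1$ and $D_j<1$. By (W2), $\eta_j\ge r_j-|w_j|>-1$. Since $\Phi'(\eta_j)<1$, this forces $\eta_j>2$. We also have $\eta_j\le r_j+|w_j|\le r_j+\sigma(w_j)$, so $a_{j+1}=1$ if $j<N$. Induction from $a_1=1$ proves (7).

Under the hypotheses of statement 5, equations (6) and (7) give $t_N+\sigma(t_N)>2$, and hence $t_N>1$. At a stationary point all $D_j$ vanish. Then (7) gives $a_j=1$ and $\eta_j>2$, the equality $\Phi'(\eta_j)=0$ gives $\eta_j\ge3$, and (W1) gives $W=0$. Thus $G=0$. The other assertions of statement 4 follow directly from (5).

**(6)** Let $j_0$ be the first index with $D_{j_0}\ge1$, or $N+1$ if there is none. By (4), $W(r_j,w_j)\le D_j^2/2$ for every $j$. By (4) and (7), $\Phi_*-a_j\Phi(\eta_j)\le D_j^2/2$ for $j<j_0$. By (6), these terms contribute at most $\|\nabla_yG\|^2$ to $G$. The remaining terms, if any, contribute at most

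$$
4\sum_{j\ge j_0}\theta^{2j}\le\frac{4\,\theta^{2j_0}D_{j_0}^2}{1-\theta^2}\le\frac{4\|\nabla_yG\|^2}{1-\theta^2}.\qquad∎
$$

## B Proof of results in Section 3.1

### B.1 Proof of Theorem 3.1

Use the smooth version of $G$, and set

$$
\lambda=\max\Big\{\frac{2C_0\varepsilon}{\ell},\sqrt{\frac{2C_0\varepsilon}{\rho}}\Big\},\qquad
N=\Big\lfloor\frac{\Delta}{10\varepsilon\lambda}\Big\rfloor,\qquad
f(x,y)=2\varepsilon\lambda\,G(x/\lambda,y/\lambda).
$$

For large $\Lambda$ we have $c\Lambda\le N\le\Lambda$. In the joint variable $(x,y)$, the second derivative of $f$ has norm at most $2\varepsilon C_0/\lambda\le\ell$. The third derivative has norm at most $2\varepsilon C_0/\lambda^2\le\rho$. Also $f\ge0$ and $f(x,0)\le10\varepsilon\lambda N\le\Delta$. Assumption 3.1 therefore holds in both interpretations of $f$. Statement 1 is Lemma A.2(4).

Lemma A.1 and Lemma A.2(2)–(3) give

$$
y_k(0,0)\in E,\qquad y_k(x,0)=O_{x/\lambda}\,y_k(0,0). \tag{8}
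$$

So the iterate is smooth in $x$ and its residual is constant. Suppose the residual is at most $\varepsilon$. Then $\|\nabla_yG\|\le1/2$ at $(0,y_k(0,0)/\lambda)$, and Lemma A.2(5) gives $t_N>1$ there. By (8), the last complex coordinate of $y_k(x,0)$ is

$$
\lambda\,t_N\,e^{\mathrm i2^{N-1}x/\lambda}. \tag{9}
$$

Its derivative has modulus $2^{N-1}t_N$. This proves statement 2.

For statement 3, apply Lemma A.1(2) to the subspace $\{0\}\times E$, which is allowed because $\partial_xG=0$ there. Then apply Lemma A.1(1) to the isometry $(x,y)\mapsto(x+s,O_{s/\lambda}y)$. This isometry preserves $f$ and sends the origin to $(s,0)$. We obtain (9) with $s$ in place of $x$. ∎

### B.2 Proof of Theorem 3.2

*Gradient descent.* The descent inequality gives $\sum_{k=1}^K\|g_k\|^2\le2L\Delta\le K\varepsilon^2$. One step is $(1+\ell/L)$-Lipschitz in $y$ and $1$-Lipschitz in $x$. Since $(1+\ell/L)^K\le M$, composing the steps and summing a geometric series proves statement 1.

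*Accuracy of CSN.* Let $g,H$ be the gradient and Hessian at $p_t$, and put $A=(H^2+\nu^2\mathrm{Id})^{-1}$. Then

$$
\operatorname{Re}d=HAg,\qquad\operatorname{Im}d=-\nu Ag,\qquad\|d\|^2=\langle g,Ag\rangle.
$$

Diagonalizing $H$ and using $|s|\nu\le(s^2+\nu^2)/2$, we obtain

$$
\langle g,\operatorname{Im}d\rangle=-\nu\|d\|^2,\qquad
\langle\operatorname{Im}d,H\operatorname{Im}d\rangle\le\tfrac\nu2\|d\|^2,\qquad
g-H\operatorname{Re}d=-\nu\operatorname{Im}d.
$$

Suppose $\|d\|\ge R$, so that $\tau\|d\|=R$. Taylor's inequality and $\nu=\rho R$ give

$$
f(x,p_{t+1})-f(x,p_t)\le-\nu R\|d\|+\tfrac14\nu R^2+\tfrac16\rho R^3\le-\tfrac12\rho R^3.
$$

Since $T\rho R^3/2\ge2(2/3)^{3/2}\Delta>\Delta$, this case cannot occur at all $T$ steps. At a step with $\|d\|<R$ we have $q_t=p_t-\operatorname{Re}d$, and therefore

$$
\|\nabla_yf(x,q_t)\|\le\|g-H\operatorname{Re}d\|+\tfrac12\rho R^2\le\tfrac32\rho R^2=\varepsilon.
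$$

*Sensitivity of CSN.* Perturb $(x,p_t)$ by $(\delta x,\delta p)$, and mark the perturbed quantities with primes. We have the exact identity

$$
d'-d=(H'+\mathrm i\nu\,\mathrm{Id})^{-1}\big(g'-g-(H'-H)d\big).
$$

For symmetric $H$, the matrix $(H+\mathrm i\nu\,\mathrm{Id})^{-1}$ has norm at most $1/\nu$, and its product with $H$ has norm at most $1$. Up to $o(\|\delta x\|+\|\delta p\|)$, it follows that

$$
\|d'-d\|\le\|\delta p\|+\frac L\nu\|\delta x\|+\frac{\rho\|d\|}{\nu}\big(\|\delta p\|+\|\delta x\|\big).
$$

The clipping map has local Lipschitz constant at most $\tau$ at $d$, and $\tau\rho\|d\|/\nu\le1$. Hence, to first order,

$$
\|\bar d'-\bar d\|\le2\|\delta p\|+(1+L/\nu)\|\delta x\|.
$$

The map $(x,p_t)\mapsto\bar d$ is locally Lipschitz, so integration along segments makes this bound global. Thus $q_t$ and $p_{t+1}$ are $3$-Lipschitz in $p_t$ and $(1+L/\nu)$-Lipschitz in $x$. Composing at most $T$ steps proves statement 2. ∎

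### B.3 Proof of Theorem 3.3

Keep $\lambda$ from Section B.1 and put $\alpha=2^{-N/4}$. Choose an arc $\mathcal A$ of length $\alpha$ uniformly at random in $\mathbb R/2\pi\mathbb Z$. Let $\zeta\ge0$ be a rescaled copy of a fixed smooth bump, supported in $\mathcal A$ and with integral $1$.

Define a $2\pi$-periodic function $\beta$ by $\beta'=(b-a)(1-2\pi\zeta)$ and $\min\beta=0$. Then $\beta\le4\pi$, and $|\beta^{(p)}|\le C\alpha^{-p}$ for $p\le3$. With $w_N$ denoting the last complex coordinate of $y/\lambda$, set

$$
F(x,y)=ax+\lambda2^{-N}\,\Psi(2|w_N|)\,\beta(2\arg w_N).
$$

The second term vanishes for $|w_N|\le1/2$, so $F$ is smooth. For small $\varepsilon$ we have $\varepsilon\le\lambda\le1/(4\pi)$ and $N\ge c\varepsilon^{-3/2}$. The derivatives of the second term up to order three are then at most $C2^{-N/4}\lambda^{-2}\le1$. This term is nonnegative and vanishes at the minimizer in Lemma A.2(4), so $\varphi(x)=ax$.

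By (8), the last complex coordinate of every iterate has the form (9) for some real $t_N$. Whenever $t_N\ne0$, we get $2\arg w_N=2^Nx/\lambda$ modulo $2\pi$, whatever the sign of $t_N$. The factor $\Psi(2|t_N|)$ is at most $1$, and it equals $1$ at an $\varepsilon$-stationary iterate. Therefore

$$
\varphi_K(x,0)=ax+\lambda2^{-N}\beta(2^Nx/\lambda).
$$

This function is within $2^{-N}$ of $ax$. Its derivative equals $b$ unless $2^Nx/\lambda\in\mathcal A$, which has probability $\alpha/(2\pi)$.

Finally, fix the randomness of the UL method and consider the $Q$ points it would query if every answer were $b$. These points do not depend on $\mathcal A$. With probability at least $1-Q\alpha$ none is exceptional, and then the actual run queries exactly these points. ∎

## C Proof of results in Section 3.2

### C.1 Proof of Theorem 3.4

Use the PL version with $\theta^2=1-10C_0/\kappa$, and let $f=G/C_0$. For large $\kappa$ we have $\theta\ge3/4$ and $\log(1/\theta)=\Theta(1/\kappa)$. Lemma A.2(1), (4) and (6) give the stated properties of $f$.

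Let $J$ be the largest integer with $\theta^{2J}\ge\sqrt\delta$. Then $J=\Theta(\kappa\log(1/\delta))$ and $J\ge1$. Choose the smallest $N>J$ with $\theta^{2(N-J)}\le1/4$, so that $N-J=O(\kappa)$.

Suppose $y\in E$ has $t_j\le1/2$ for all $j\ge J$. Then $a_j=0$ for all $j>J$. Since $G(0,0)\le4\theta^2/(1-\theta^2)$ and $\sqrt\delta<3/4$,

$$
G(0,y)\ge4\sum_{j=J+1}^N\theta^{2j}\ge\frac{4\theta^2}{1-\theta^2}\cdot\frac34\sqrt\delta>\delta\,G(0,0).
$$

As in (8), we have $y_k(0,0)\in E$ and $y_k(x,0)=O_xy_k(0,0)$. Neither $f(x,y_k(x,0))$ nor $f(x,0)$ depends on $x$. An iterate with the required accuracy must therefore have $t_j>1/2$ for some $j\ge J$. Differentiating that block gives

$$
\|\partial_xy_k(x,0)\|\ge\tfrac12\theta^j2^{j-1}\ge\tfrac14(3/2)^J\ge c\,\delta^{-c\kappa}.
$$

For the converse, a unit gradient step multiplies the gap by at most $1-1/\kappa$. It is $2$-Lipschitz in $y$ and $1$-Lipschitz in $x$. After $K=\lceil\kappa\log(1/\delta)\rceil$ steps, both Lipschitz constants are at most $2^K\le2\delta^{-\kappa}$. ∎

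### C.2 Proof of Theorem 3.5(1)

We show that a solver with small sensitivity stays close to the rotating subspace, even without isotropy. Use the smooth version of $G$ and write $G_x=G(x,\cdot)$. Let $P_x$ be the orthogonal projection onto $E_x=O_xE$, and let $Q_x=\mathrm{Id}-P_x$.

*Step 1: flattening near the subspace.* For $\gamma>0$, define

$$
\widetilde G_x(v)=G_x(v)+\big(1-\Psi(\|Q_xv\|/\gamma)\big)\big(G_x(P_xv)-G_x(v)\big).
$$

By Lemma A.2(2)–(3), $\nabla G_x(P_xv)\in E_x$. The difference $D(v)=G_x(P_xv)-G_x(v)$ therefore satisfies

$$
|D|\le\tfrac12C_0\|Q_xv\|^2,\qquad\|\nabla D\|\le C_0\|Q_xv\|,\qquad\|\nabla^2D\|\le2C_0.
$$

The cutoff is supported where $\|Q_xv\|\le2\gamma$, and its first two derivatives are $O(\gamma^{-1})$ and $O(\gamma^{-2})$. Hence, for a universal $C_1\ge C_0$,

$$
\|\nabla\widetilde G_x-\nabla G_x\|\le C_1\gamma,\qquad\|\nabla^2\widetilde G_x\|\le C_1. \tag{10}
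$$

Moreover, $\widetilde G_x\ge0$, and $\widetilde G_x=G_x\circ P_x$ wherever $\|Q_xv\|<\gamma$.

*Step 2: random embedding.* Put $\lambda=2C_1\varepsilon/L$ and $N=\lfloor\Delta/(10\varepsilon\lambda)\rfloor$. Then $N=\Theta(\Lambda)$ and $3N\le m$. Let $U:\mathbb R^{3N}\to\mathbb R^m$ be a uniformly random linear isometry, independent of the solver.

For $v=U^\top y/\lambda$, define three members of $\mathcal H$:

$$
h_x(y)=2\varepsilon\lambda G_x(v),\qquad
\widetilde h_x(y)=2\varepsilon\lambda\widetilde G_x(v),\qquad
h^\circ_x(y)=2\varepsilon\lambda G_x(P_xv).
$$

Their values at the origin agree and do not depend on $x$.

The run on $h_x^\circ$ depends on $U$ only through $UP_x$. Conditionally on $UP_x$ and the solver's randomness, $UE_x^\perp$ is a uniform $2N$-dimensional subspace of the $(m-N)$-dimensional space $(UE_x)^\perp$.

We use a standard estimate [19, Lemma 5.3.2]. The projection of a fixed unit vector onto a uniform $p$-dimensional subspace of $\mathbb R^q$ has length at most $(\sqrt p+t)/\sqrt q$ with probability at least $1-2e^{-ct^2}$. Take

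$$
\gamma=\frac{CB}{\lambda}\sqrt{\frac{N+\log(K+1)}m}.
$$

By a union bound, for each fixed $x$, all queries of the run on $h^\circ_x$ satisfy $\|Q_xv\|<\gamma$ with probability at least $19/20$. On this event $\widetilde h_x=h_x^\circ$ near every query, so the runs on these two functions coincide.

*Step 3: comparing two nearby followers.* Let $x_1=\pi2^{-N}$ and $v_k(x)=U^\top y_k(h_x)/\lambda$. Apply (3) to the pairs $(h_0,\widetilde h_0)$, $(h_{x_1},\widetilde h_{x_1})$ and $(h_0,h_{x_1})$. By (10) and Lemma A.2(1), the expected maximal displacements, divided by $\lambda$, are at most $M\gamma$, $M\gamma$ and $Mx_1$.

Apply Markov's inequality with factor $10$ to each displacement, and use Step 2 at $x=0$ and $x=x_1$. With probability at least $1-3/10-2/20=3/5$, every $k\in I$ satisfies

$$
\|Q_xv_k(x)\|\le(1+10M)\gamma\quad(x=0,x_1),\qquad\|v_k(0)-v_k(x_1)\|\le10Mx_1. \tag{11}
$$

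The solver succeeds on $h_0$ with probability at least $1/2$. So there is an outcome on which (11) holds and $\|\nabla G_0(v_k(0))\|\le1/2$ for some $k\in I$.

If $(1+10M)\gamma>1/(4C_1)$, then $1+M\ge c/\gamma$. This gives the second term in the claimed minimum.

Otherwise $\|\nabla G_0(P_0v_k(0))\|\le3/4$. By Lemma A.2(5), the last block of $P_0v_k(0)$ is $t(1,1)$ with $t>1$. The last block of $E_{x_1}$ is the line $\mathbb R(1,\mathrm i)$, whose distance from $t(1,1)$ is $t\sqrt{3/2}>1$. By (11),

$$
1<\|Q_{x_1}P_0v_k(0)\|\le2(1+10M)\gamma+10Mx_1\le\tfrac12+10Mx_1.
$$

Thus $M\ge2^N/(20\pi)$, which gives the first term. ∎

### C.3 Proof of Theorem 3.5(2)

Gradient descent with $K=\lceil2\Lambda\rceil$ is accurate and has $M\le2^K$. Its path has length at most $\sqrt{2K\Delta/L}\le C\Lambda\varepsilon/L$.

For the other bound we use the ball-carving rounding of Charikar et al. [20]. Put $R=\varepsilon/(2L)$. Draw centers with arrival times from a unit-intensity Poisson process on $\mathbb R^m\times[0,\infty)$. Let $\Pi(p)$ be the first center to arrive within distance $R$ of $p$.

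The event $\Pi(p)\ne\Pi(q)$ requires the first arrival in the union of the two balls to fall in their symmetric difference. Writing $V_m$ for the volume of the unit ball, and using $V_{m-1}/V_m\le\sqrt m$, we get

$$
\mathbb P[\Pi(p)\ne\Pi(q)]\le\frac{2\|p-q\|V_{m-1}R^{m-1}}{V_mR^m}\le\frac{2\sqrt m\,\|p-q\|}{R}. \tag{12}
$$

With independent copies $\Pi_k$, run $y_{k+1}=\Pi_k(y_k-\nabla h(y_k)/L)$ for $K=\lceil3\Lambda\rceil$ steps, and report $y_0,\dots,y_K$. Smoothness gives

$$
h(y_{k+1})\le h(y_k)-\frac{\|\nabla h(y_k)\|^2}{2L}+\frac{LR^2}{2}.
$$

Summing yields $\sum_{k<K}\|\nabla h(y_k)\|^2\le2L\Delta+K\varepsilon^2/4\le K\varepsilon^2$. Hence some iterate is $\varepsilon$-stationary. By Cauchy–Schwarz, the path has length at most $B=3K\varepsilon/(2L)$.

Now let $s=\sup\|\nabla h-\nabla h'\|/L$. While the runs on $h$ and $h'$ agree, their next inputs to $\Pi_k$ differ by at most $s$. By (12), the runs ever separate with probability at most $2K\sqrt m\,s/R$. Their distance never exceeds $2B$, so

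$$
M\le\frac{4BK\sqrt m}{R}=12K^2\sqrt m.
$$

Choosing the better of the two solvers completes the proof. ∎
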